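\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Integers}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cube}[1]{\mathrm{Cb}(#1)}
\newcommand{\NLD}{{\boldsymbol\delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ra}{\rightarrow}

\begin{document}

\title{A Short Proof of the Dispersion Theorem for Infinite Constellations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the white Gaussian noise channel with no power constraint, Ingber, Zamir and Feder determined the highest normalized log density of an $n$-dimensional infinite constellation at a fixed error probability $0<\eps<1$, up to a remainder $O(1/n)$. We give a short, self-contained proof of their theorem in its full form. The converse covers arbitrary constellations under the average error probability, the direct part uses lattices, and the term $\frac{1}{2n}\log n$ is retained. The proof is built around one constant, $\kappa_n\sim1/\sqrt{\pi n}$, the largest product of the volume of a centered ball and the noise density on its boundary. This constant bounds the distance between the optimal error probability and the sphere bound at every density, and it also supplies the logarithmic term. We use no regularization of constellations, no incomplete gamma estimates, and neither the Berry-Esseen theorem nor Stirling's formula. The required case of the Minkowski-Hlawka theorem is proved in one paragraph. As a by-product, for fixed $\eps$ the remainder is confined to an explicit interval of length $(1+o(1))/n$.
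\end{abstract}

\section{Introduction}

A code for the Gaussian channel is often designed in two stages. One first chooses a discrete set of points spread over the whole space, called an infinite constellation (IC), and then keeps the points that meet the power constraint. Poltyrev \cite{Poltyrev} studied the first stage as a coding problem of its own. For an IC in $\Reals^n$ with $\gamma$ points per unit volume, the role of the rate is played by the normalized log density (NLD) $\NLD=\frac1n\log\gamma$. With noise variance $\sigma^2$ per dimension, the capacity is
\begin{equation}
  \NLD^*=\frac12\log\frac{1}{2\pi e\sigma^2},
\end{equation}
where all logarithms are natural.

In ordinary channel coding at a fixed error probability, the best rate typically differs from capacity by a term of order $1/\sqrt n$, whose size is set by the channel dispersion \cite{Strassen,PPV}. Ingber, Zamir and Feder \cite{IZF} found the counterpart for IC's. Let $\NLD_\eps(n)$ be the highest NLD compatible with error probability $\eps$, and let $Q$ be the standard Gaussian tail function. Their main result is that, for fixed $0<\eps<1$,
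\begin{equation}\label{eqn:main}
  \NLD_\eps(n)=\NLD^*-\sqrt{\frac1{2n}}\,Q^{-1}(\eps)+\frac1{2n}\log n+O\left(\frac1n\right).
\end{equation}

This paper proves \eqref{eqn:main} from the definitions, using only calculus and the union bound. The fixed-NLD asymptotics that also appear in \cite{IZF} are not treated. The proof has two parts.

\subsection{Finite-Dimensional Bounds}

Let $f$ be the density of the noise vector and $V_n$ the volume of the unit ball, and put
\begin{equation}\label{eqn:kappaDef}
  \kappa_n\triangleq\max_{\bz\in\Reals^n}V_n\|\bz\|^nf(\bz).
\end{equation}
The sphere bound $P_e^{SB}(n,\NLD)$ is the probability that the noise leaves the centered ball of volume $e^{-n\NLD}$. We show that for every $n\ge2$ and every $\NLD$, the optimal error probability satisfies
\begin{equation}\label{eqn:sandwich}
  P_e^{SB}(n,\NLD)\le P_e(n,\NLD)\le P_e^{SB}(n,\NLD)+\kappa_n .
\end{equation}
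The left inequality is due to \cite{IZF}. Here it follows from a pointwise bound on $f$ and the disjointness of the Voronoi cells. For the right inequality, we observe that the union bound term for a random lattice is at most an \emph{average} of the function maximized in \eqref{eqn:kappaDef}. The term therefore never has to be evaluated.

\subsection{Asymptotic Analysis: Fixed Error Probability}

On a logarithmic scale of radii, the function in \eqref{eqn:kappaDef} is proportional to the probability density of the noise norm. A single Taylor estimate then shows that $\kappa_n\sim1/\sqrt{\pi n}$ and that, uniformly in $y\in\Reals$,
\begin{equation}\label{eqn:introNormal}
  P_e^{SB}\left(n,\ \NLD^*-\frac{y}{\sqrt{2n}}+\frac1n\log\frac1{\kappa_n}\right)=Q(y)+O\left(\frac1{\sqrt n}\right).
\end{equation}
Both directions of \eqref{eqn:main} can be read off from \eqref{eqn:sandwich} and \eqref{eqn:introNormal}.

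\bigskip

Section~\ref{sec:defs} fixes the notation, and Section~\ref{sec:previous} describes the earlier proof and the sources of the ideas used here. Section~\ref{sec:bounds} proves \eqref{eqn:sandwich}. Section~\ref{sec:asymptotics} proves \eqref{eqn:introNormal} and \eqref{eqn:main}, and ends with the by-product on the remainder. Section~\ref{sec:summary} is a summary.

\section{Definitions}\label{sec:defs}

\subsection{Notation}

The setting is that of \cite{Poltyrev,IZF}, with $n\ge2$ throughout. We write $|A|$ for the volume of $A\subset\Reals^n$, and $\cube{a}$ for the cube $(-a/2,a/2)^n$. An IC is an infinite set $\cS\subset\Reals^n$ with finitely many points in every bounded set. If $M(\cS,a)$ counts its points in $\cube{a}$, then its density and NLD are
\begin{equation}
  \gamma(\cS)\triangleq\limsup_{a\ra\infty}\frac{M(\cS,a)}{a^n},\qquad
  \NLD(\cS)\triangleq\frac1n\log\gamma(\cS).
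\end{equation}

The noise $\bZ=(Z_1,\dots,Z_n)$ has density $f(\bz)=(2\pi\sigma^2)^{-n/2}e^{-\|\bz\|^2/2\sigma^2}$. The Voronoi cell $W(s)$ of $s\in\cS$ consists of the points strictly closer to $s$ than to the rest of $\cS$. Under maximum likelihood (ML) decoding, the error probability of $s$ and the average error probability of $\cS$ are
\begin{equation}
  P_e(s)\triangleq\Pr\{s+\bZ\notin W(s)\},\qquad
  P_e(\cS)\triangleq\limsup_{a\ra\infty}\EE_a[P_e(s)],
\end{equation}
where $\EE_a$ is the mean over $s\in\cS\cap\cube{a}$. The maximal error probability is $\sup_sP_e(s)$. For a lattice, the two error probabilities coincide, and the density is the reciprocal of the determinant.

\begin{defn}[Optimal performance]
$P_e(n,\NLD)$ is the infimum of $P_e(\cS)$ over $n$-dimensional IC's with NLD $\NLD$. Likewise, $\NLD_\eps(n)$ is the supremum of $\NLD(\cS)$ over $n$-dimensional IC's with $P_e(\cS)\le\eps$.
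\end{defn}

\subsection{The Sphere Bound and the Constant $\kappa_n$}

Let $B_\NLD$ be the open ball of volume $e^{-n\NLD}$ centered at the origin, so that
\begin{equation}
  P_e^{SB}(n,\NLD)\triangleq\Pr\{\bZ\notin B_\NLD\}.
\end{equation}
The function $r^ne^{-r^2/2\sigma^2}$ peaks at $r^2=n\sigma^2$. Hence the constant in \eqref{eqn:kappaDef} is
\begin{equation}\label{eqn:kappa}
  \kappa_n=V_n(n\sigma^2)^{n/2}e^{n\NLD^*},
\end{equation}
and it does not depend on $\sigma$. We shall not need a formula for $V_n$.

\section{Previous Results}\label{sec:previous}

\subsection{The Known Proof}

We know of no proof of the full statement \eqref{eqn:main} other than that of \cite{IZF}. Its outline is kept here: a sphere bound, an ML bound for lattices, and a normal approximation. The table shows what is replaced, with the numbering of the arXiv version of \cite{IZF}.

\begin{center}
\small
\begin{tabular}{|p{1.2in}|p{2.9in}|p{1.9in}|}
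\hline
Step & In \cite{IZF} & Here\\
\hline
Converse for arbitrary IC's & A bound for each cell, mean cell volume, convexity, and regularization by tiling (Theorems 2, 7, 8; Lemmas 2--4; Appendices B--D) & One pointwise inequality (Theorem~\ref{thm:converse})\\
\hline
A good lattice & The Minkowski-Hlawka-Siegel theorem, quoted & An average over one random vector (Lemma~\ref{lem:lattice})\\
\hline
Union bound term & An incomplete gamma estimate (Lemma 6, Appendix E), followed by its expansion & An average is at most a maximum\\
\hline
Normal approximation & The Berry-Esseen theorem and Stirling's formula, both quoted (Lemmas 8, 9; Appendix F) & One Taylor estimate (Lemma~\ref{lem:key})\\
\hline
\end{tabular}
\end{center}

Vituri and Feder \cite{VF} later extended the dispersion result to fading channels, with remainder $O(\frac{\log n}{n})$. Their converse again passes through regularization. Ordentlich \cite{Ordentlich} gives a different upper bound on the error probability of a random lattice.

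\subsection{Sources of the Ideas}

Splitting the error event according to whether the noise lies in a ball is Gallager's technique \cite{Gallager}, applied to IC's in \cite{Poltyrev,IZF}. The first inequality in \eqref{eqn:direct} below is the ML bound of \cite{IZF}, and the Fubini step that produces it is theirs. The second inequality plays the role that Lemma 47 of \cite{PPV} plays in channel coding. Lemma~\ref{lem:lattice} is a special case of the Minkowski-Hlawka theorem \cite{Hlawka}, and its proof is the classical averaging over shifted layers; see Davenport and Rogers \cite{DR}.

Comparing the noise density with a threshold is the standard device of information-spectrum converses \cite{VH,PPV}. Anantharam and Baccelli \cite{AB} combined such a comparison with the mean cell volume to prove the capacity converse for stationary point processes. Theorem~\ref{thm:converse} uses a lossless form of this device on a deterministic IC.

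The normal approximation of the logarithm of a $\chi^2$ variable, with $L^1$ error $O(1/\sqrt n)$, is Lemma 2 of \cite{VF}. Obtaining Stirling's constant by normalizing such an integral is also a known method; see, e.g., \cite{Lou}.

The contribution of this paper is the direct proof of the converse, the bound by $\kappa_n$, and the use of this one constant to join the steps. None of the results cited in this section is assumed below.

\section{Bounds for Finite Dimensional IC's}\label{sec:bounds}

The two theorems of this section give \eqref{eqn:sandwich}. In both proofs we write $\gamma=e^{n\NLD}$ and $B=B_\NLD$, so that $|B|=1/\gamma$.

\subsection{A Lattice Within $\kappa_n$ of the Sphere Bound}

\begin{theorem}\label{thm:direct}
For every $n\ge2$ and $\NLD\in\Reals$ there is a lattice $\Lambda\subset\Reals^n$ with NLD $\NLD$ such that
\begin{equation}\label{eqn:direct}
  P_e(\Lambda)-P_e^{SB}(n,\NLD)\le\frac1{|B_\NLD|}\int_{B_\NLD}V_n\|\bz\|^nf(\bz)\,d\bz\le\kappa_n .
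\end{equation}
\end{theorem}

The lattice is supplied by the following lemma.

\begin{lem}\label{lem:lattice}
Let $g:\Reals^n\ra[0,1]$ be a nonincreasing function of $\|\bx\|$ that vanishes for $\|\bx\|\ge L$, where $L>0$. For every $\gamma>0$, some lattice $\Lambda$ of density $\gamma$ satisfies
$\sum_{\lambda\in\Lambda\setminus\{0\}}g(\lambda)\le\gamma\int_{\Reals^n}g$.
\end{lem}

\begin{IEEEproof}
Let $h=1/(\gamma L^{n-1})$, draw $\bu$ uniformly from $[0,L)^{n-1}$, and set
\[
  \Lambda=\{(L\bj+k\bu,\ kh):\ \bj\in\Integers^{n-1},\ k\in\Integers\}.
\]
This lattice has determinant $L^{n-1}h=1/\gamma$. Its nonzero points with $k=0$ have norm at least $L$ and contribute nothing. For $k\ne0$, the vector $k\bu$ is uniform modulo $L\Integers^{n-1}$. So the $k$-th layer contributes $L^{1-n}G(kh)=\gamma hG(kh)$ in expectation, where $G(x)=\int_{\Reals^{n-1}}g(\bw,x)\,d\bw$. As $G$ is a nonincreasing function of $|x|$,
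\[
  \EE\sum_{\lambda\in\Lambda\setminus\{0\}}g(\lambda)=2\gamma\sum_{k\ge1}hG(kh)\le2\gamma\int_0^\infty G=\gamma\int_{\Reals^n}g .
\]
Some value of $\bu$ does at least as well as the mean.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:direct}]
Let $g(\bx)=\Pr\{\bZ\in B,\ \|\bZ-\bx\|\le\|\bZ\|\}$. By the union bound, every lattice satisfies
\[
  P_e(\Lambda)\le\Pr\{\bZ\notin B\}+\sum_{\lambda\in\Lambda\setminus\{0\}}g(\lambda).
\]
For $\bx\ne0$, rotational symmetry gives $g(\bx)=\Pr\{\bZ\in B,\ Z_1\ge\|\bx\|/2\}$, and $g$ is largest at $\bx=0$. Thus Lemma~\ref{lem:lattice} applies, with $L$ the diameter of $B$. For fixed $\bz$, the points $\bx$ with $\|\bz-\bx\|\le\|\bz\|$ fill a ball of volume $V_n\|\bz\|^n$. By Fubini's theorem,
\[
  \gamma\int_{\Reals^n}g=\frac1{|B|}\int_BV_n\|\bz\|^nf(\bz)\,d\bz .
\]
This is the average over $B$ of a function whose maximum is $\kappa_n$.
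\end{IEEEproof}

\subsection{The Sphere Bound for Arbitrary IC's}

\begin{theorem}\label{thm:converse}
Let $\NLD\in\Reals$. Every IC $\cS\subset\Reals^n$ with NLD at least $\NLD$ satisfies $P_e(\cS)\ge P_e^{SB}(n,\NLD)$.
\end{theorem}

\begin{IEEEproof}
Let $t$ be the value of $f$ on the boundary of $B$. Then
\begin{equation}\label{eqn:pointwise}
  f\le t+(f-t)\mathbf 1_B
\end{equation}
everywhere, and the last term is nonnegative with integral $\Pr\{\bZ\in B\}-t/\gamma$. Fix $b>0$. If $s\in\cS\cap\cube{a}$ and $\bZ\in\cube{b}$, then $s+\bZ\in\cube{a+b}$. Hence
\begin{align*}
  1-P_e(s)&\le\Pr\{\bZ\notin\cube{b}\}+\int_{W(s)\cap\cube{a+b}}f(\by-s)\,d\by\\
  &\le\Pr\{\bZ\notin\cube{b}\}+t\,|W(s)\cap\cube{a+b}|+\Pr\{\bZ\in B\}-\frac t\gamma .
\end{align*}
The cells are disjoint, so these volumes sum to at most $(a+b)^n$. Averaging over $s$ gives
\[
  \EE_a[P_e(s)]\ge\Pr\{\bZ\notin B\}-\Pr\{\bZ\notin\cube{b}\}+t\left(\frac1\gamma-\frac{(a+b)^n}{M(\cS,a)}\right).
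\]
As $a\ra\infty$, the $\limsup$ of the bracket is $1/\gamma-1/\gamma(\cS)\ge0$. Therefore $P_e(\cS)\ge\Pr\{\bZ\notin B\}-\Pr\{\bZ\notin\cube{b}\}$, and we let $b\ra\infty$.
\end{IEEEproof}

The bound \eqref{eqn:pointwise} is linear in the volume of a cell, and only the part of the cell inside a cube is counted. For this reason unbounded cells and oscillating or infinite densities need no separate treatment.

\section{Asymptotics for Fixed Error Probability}\label{sec:asymptotics}

\subsection{The Dispersion Theorem}

\begin{theorem}[Ingber, Zamir and Feder \cite{IZF}]\label{thm:main}
Fix $0<\eps<1$ and $\sigma^2>0$. As $n\ra\infty$,
\[
  \NLD_\eps(n)=\NLD^*-\sqrt{\frac1{2n}}\,Q^{-1}(\eps)+\frac1{2n}\log n+O\left(\frac1n\right).
\]
The lower bound is achieved by lattices. The expansion therefore also holds when only lattices are allowed, and when the maximal error probability replaces the average one.
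\end{theorem}

In view of \eqref{eqn:sandwich}, it remains to estimate $P_e^{SB}$ and $\kappa_n$. One computation does both.

\subsection{A Key Lemma}

We parametrize the NLD by
\begin{equation}\label{eqn:dn}
  d_n(y)\triangleq\NLD^*-\frac y{\sqrt{2n}}+\frac1n\log\frac1{\kappa_n},\qquad y\in\Reals .
\end{equation}

\begin{lem}\label{lem:key}
As $n\ra\infty$, with absolute implied constants,
\[
  \sqrt{\pi n}\,\kappa_n=1+O\left(\frac1{\sqrt n}\right),\qquad
  \sup_{y\in\Reals}\left|P_e^{SB}(n,d_n(y))-Q(y)\right|=O\left(\frac1{\sqrt n}\right).
\]
\end{lem}

\begin{IEEEproof}
Let $n\ge8$, $\tau=\sqrt{2/n}\le\frac12$ and $r(y)=\sigma\sqrt n\,e^{\tau y/2}$. By \eqref{eqn:kappa}, the ball of radius $r(y)$ has volume
\[
  v(y)=\kappa_ne^{-n\NLD^*+y/\tau}=e^{-nd_n(y)} .
\]
On its boundary, $f$ equals $\exp(n\NLD^*-(e^{\tau y}-1)/\tau^2)$. Multiplying the two, we get for $\|\bz\|=r(y)$
\begin{equation}\label{eqn:product}
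  V_n\|\bz\|^nf(\bz)=\kappa_ne^{-\psi(y)},\qquad\psi(y)\triangleq\frac{e^{\tau y}-1-\tau y}{\tau^2}.
\end{equation}
Since $v'=v/\tau$, integration over spherical shells gives
\begin{equation}\label{eqn:exact}
  P_e^{SB}(n,d_n(y))=\Pr\{\|\bZ\|\ge r(y)\}=\frac{\kappa_n}{\tau}\int_y^\infty e^{-\psi(x)}\,dx .
\end{equation}

We now compare $\psi(x)$ with $x^2/2$. By Taylor's theorem they differ by at most $\frac\tau6|x|^3e^{|x|/2}$. Both are at least $|x|-1$. For $\psi$, this follows from $\psi(0)=\psi'(0)=0$ and $\psi''(x)=e^{\tau x}\ge e^{-|x|}$, which give $\psi(x)\ge e^{-|x|}+|x|-1$. Using $|e^{-\alpha}-e^{-\beta}|\le|\alpha-\beta|e^{-\min(\alpha,\beta)}$ and $e<6$, we obtain
\begin{equation}\label{eqn:domination}
  \left|e^{-\psi(x)}-e^{-x^2/2}\right|\le\tau|x|^3e^{-|x|/2}.
\end{equation}
The right side has integral $O(\tau)$ over $\Reals$, and $\sqrt{2\pi}/\tau=\sqrt{\pi n}$. So \eqref{eqn:exact} becomes
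\[
  P_e^{SB}(n,d_n(y))=\sqrt{\pi n}\,\kappa_n\left[Q(y)+O(\tau)\right],
\]
uniformly in $y$. As $y\ra-\infty$ the left side tends to $1$, which proves the first claim. Substituting it back proves the second.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{IEEEproof}
By Lemma~\ref{lem:key} there is a constant $C>0$ such that, for all large $n$, both $\kappa_n$ and $\sup_y|P_e^{SB}(n,d_n(y))-Q(y)|$ are at most $C/\sqrt n$. For large $n$ we may define
\[
  y_\pm=Q^{-1}\left(\eps\pm\frac{2C}{\sqrt n}\right)=Q^{-1}(\eps)+O\left(\frac1{\sqrt n}\right),
\]
where the estimate holds because $Q^{-1}$ is differentiable at $\eps$.

\emph{Direct part:} By Theorem~\ref{thm:direct}, some lattice with NLD $d_n(y_-)$ has error probability at most $Q(y_-)+2C/\sqrt n=\eps$.

\emph{Converse part:} By Theorem~\ref{thm:converse}, every IC with NLD at least $d_n(y_+)$ has average error probability at least $Q(y_+)-C/\sqrt n>\eps$.

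Thus $d_n(y_-)\le\NLD_\eps(n)\le d_n(y_+)$. Lemma~\ref{lem:key} gives $\log(1/\kappa_n)=\frac12\log n+O(1)$, so by \eqref{eqn:dn} both ends have the stated expansion.
\end{IEEEproof}

\subsection{The Remainder Term}

The proof of Theorem~\ref{thm:main} is now complete. The same formulas also locate the remainder.

\begin{cor}\label{cor:constant}
Fix $0<\eps<1$, and put $q=Q^{-1}(\eps)$ and $c_0=(q^2+2)/6$. As $n\ra\infty$,
\[
  c_0-1-o(1)\ \le\ n\NLD_\eps(n)-n\NLD^*+\sqrt{\frac n2}\,q-\frac12\log(\pi n)\ \le\ c_0+o(1),
\]
and the lower bound is achieved by lattices.
\end{cor}

\begin{IEEEproof}
Let $\varphi=-Q'$. The function $(e^{-\psi(x)}-e^{-x^2/2})/\tau$ tends pointwise to $-x^3e^{-x^2/2}/6$. By \eqref{eqn:domination} and dominated convergence, it does so in $L^1$ as well. Since $\int_y^\infty x^3\varphi(x)\,dx=(y^2+2)\varphi(y)$, equation \eqref{eqn:exact} gives, uniformly in $y$,
\[
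  P_e^{SB}(n,d_n(y))=\sqrt{\pi n}\,\kappa_n\left[Q(y)-\frac\tau6(y^2+2)\varphi(y)+o(\tau)\right].
\]
Letting $y\ra-\infty$ shows that $\sqrt{\pi n}\,\kappa_n=1+o(\tau)$. Now fix $c\in\Reals$ and take $y=q-c\tau$. Then
\begin{align*}
  P_e^{SB}(n,d_n(y))&=\eps+\tau\varphi(q)\,(c-c_0+o(1)),\\
  n\,d_n(y)&=n\NLD^*-\sqrt{n/2}\,q+\tfrac12\log(\pi n)+c+o(1).
\end{align*}
For $\bz$ uniform in $B_{d_n(y)}$, the ratio $\xi=V_n\|\bz\|^n/v(y)$ is uniform on $(0,1)$, and $\|\bz\|=r(y+\tau\log\xi)$. By \eqref{eqn:product} and bounded convergence, the average in \eqref{eqn:direct} equals
\[
  \kappa_n\int_0^1e^{-\psi(y+\tau\log\xi)}\,d\xi=\tau\varphi(q)\,(1+o(1)).
\]
For large $n$, Theorem~\ref{thm:converse} therefore excludes every NLD from $d_n(y)$ upward if $c>c_0$, and Theorem~\ref{thm:direct} achieves $d_n(y)$ if $c<c_0-1$.
\end{IEEEproof}

\section{Summary}\label{sec:summary}

We reproved the dispersion theorem of \cite{IZF} for the unconstrained Gaussian channel, with the same generality and the same remainder. The optimal error probability lies within $\kappa_n$ of the sphere bound, and the sphere bound is within $O(1/\sqrt n)$ of a Gaussian tail centered at $\NLD^*+\frac1n\log(1/\kappa_n)$. At a fixed error probability, the same formulas determine the optimal log density $n\NLD_\eps(n)$ to within $1+o(1)$ nats. We do not determine whether the middle expression in Corollary~\ref{cor:constant} converges.

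\end{document}
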